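# IID Prophet Inequality with Many Random Horizons: The Exact Large-Market Ratio for Arbitrary Lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prophet inequality with uncertain supply, a gambler sells $m$ items to a stream of buyers with *iid* values. Each item perishes after an independent random lifetime of known distribution, and the prophet knows all values and lifetimes. For one item, constant competitive ratios are known well beyond increasing hazard rates. For many items, the constant ratio of Alijani et al. (2020) requires increasing hazard rates.

We determine the optimal large-market ratio for every lifetime distribution. If the items share a survival function $S$, and both $m$ and the buyers' arrival rate per item tend to infinity, the optimal ratio converges to
$$\kappa=\sup\{c\in(0,1]:\ c\,\mathbb E[1/S(c\hat T)]\le 1\},$$
where the survival function of $\hat T$ is the greatest convex minorant of $S$. The formula extends to finitely many item types.

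The same index governs markets of every size. If every lifetime has index at least $\kappa$, a ratio of $\kappa/7$ is achievable for any number of items, even with monotone submodular buyers. Hence a class of lifetimes admits a constant ratio over all market sizes if and only if its index is bounded away from zero. Weibull and lognormal lifetimes have positive index, whereas power-law tails have index zero. On the $\mathcal G$ class, where one item admits a ratio of $1/2$, the optimal ratio for $m$ items is $\Theta(\log\log m/\log m)$. Finally, for hazard rates that decrease, but no faster than $t^{\beta-1}$, the best ratio valid for every $m$ as the arrival rate grows is the root of $c+c^\beta=1$.

## 1 Introduction

A prophet inequality compares a gambler, who must decide on each random value as it appears, with a prophet, who decides in hindsight. When the goods on sale are perishable, the prophet has a second advantage: it knows how long each of them will last. With one item, this tells it when to sell. With many items, it also tells it *which* item to sell, so that the long-lived ones are kept for later. We ask how much this knowledge is worth, as a function of the lifetime distributions.

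We write $\mathrm{ALG}$ and $\mathrm{OPT}$ for the expected rewards of the gambler and the prophet. An algorithm has *competitive ratio* $c$, or is a *$1/c$-approximation*, if $\mathrm{ALG}\ge c\,\mathrm{OPT}$ on every instance considered.

### 1.1 Prophet inequality models

**IID Prophet Inequality.** The gambler accepts one of a known number of nonnegative *iid* values. The optimal ratio is approximately $0.745$ [7, 10].

**IID Prophet Inequality with Random Horizon (RH).** The number of values is a random variable $H\ge1$, independent of the values [9]. The gambler knows the distribution of $H$ and receives nothing if the sequence ends before a value is accepted.

**IID Prophet Inequality with Many Random Horizons (MH).** This is the uncertain supply model of [3]. There are $m$ items with independent *lifetimes* $T_i\in(0,\infty)$. Buyers arrive at rate $n\in\mathbb N$, buyer $k$ coming at time $(k-1)/n$. Item $i$ is therefore available to the first $H_i=\lceil nT_i\rceil$ buyers, and $H_i$ is its *horizon*. Integer lifetimes with $n=1$ give the formulation of [3]. The parameter $n$ lets us vary demand while keeping the lifetimes fixed.

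Buyer $k$ wants any one item and values it at $X_k\ge0$. The values are *iid* copies of $X$, independent of the lifetimes. The gambler knows all distributions, sees the current value and the remaining stock, and allocates irrevocably. The prophet knows all values and lifetimes. Both maximise the total value of the buyers served. The *optimal ratio* for given horizons is the infimum of $\sup\mathrm{ALG}/\mathrm{OPT}$ over value distributions with $0<\mathrm{OPT}<\infty$.

We also consider *submodular buyers*. They receive bundles and have *iid* monotone submodular valuations $v_k:2^{[m]}\to[0,\infty)$ with $v_k(\emptyset)=0$. Statements concern the basic model unless such buyers are mentioned.

### 1.2 Previous bounds

Alijani et al. [3] give a $52.5$-approximation for MH when all horizons have increasing hazard rate (IHR). They show that no ratio above $1/2$ is possible for geometric horizons as $m\to\infty$. For arbitrary horizons bounded by $h$, they prove a lower bound of $\Omega(\log h/\log\log h)$ on the approximation factor.

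For one item, Giambartolomei, Mallmann-Trenn and Saona [8] extend the $2$-approximation of [3] from IHR through the reliability classes
$$\mathrm{IHR}\subset\mathrm{NBU}\subset\mathrm{NBUE}\subset\mathrm{HNBUE}\subset\mathcal G,\tag{1.1}$$
and to horizons of low variance. They suggest that these results carry over to any number of items. We know of no earlier proof of a constant ratio for many items beyond IHR.

### 1.3 Our contributions

Let $T$ be a lifetime with survival function $S(t)=\mathbb P(T>t)$. The greatest convex minorant $\hat S$ of $S$ on $[0,\infty)$ is the survival function of another lifetime $\hat T$. If $T$ has a decreasing density, then $\hat S=S$.

**Definition 1.1 (Index).** With $\sup\emptyset=0$, the *index* of $T$ is
$$\kappa(T)=\sup\left\{c\in(0,1]:\ c\,\mathbb E\left[\frac1{S(c\hat T)}\right]\le1\right\}.$$
More generally, consider a list $\mathbf T$ of $d$ lifetime *types* with survival functions $S_1,\dots,S_d$, and define $\hat T$ from $S=\frac1d\sum_jS_j$. Call $z\in(0,\infty)^d$ a *weight vector* if its entries have mean $1$, and put $p_z(t)=\min_j z_j/S_j(t)$. Then
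$$\kappa(\mathbf T)=\sup\{c\in(0,1]:\ c\,\mathbb E\,p_z(c\hat T)\le1\text{ for every weight vector }z\}.$$

For $m$ a multiple of $d$, let $\rho_{m,n}(\mathbf T)$ be the optimal ratio with $m/d$ items of each type and arrival rate $n$. Our main result needs no assumption on the lifetime distributions, not even a finite mean.

**Theorem 1.1.** *For every finite list $\mathbf T$ of lifetimes,*
$$\rho_{m,n}(\mathbf T)\longrightarrow\kappa(\mathbf T)\qquad\text{as }m\to\infty\text{ and }n/m\to\infty.$$
*Moreover, a ratio of $\kappa(\mathbf T)-o(1)$ is achievable whenever $m,n\to\infty$, using thresholds whose quantiles are fixed in advance and do not depend on the value distribution.*

The following examples are verified in Appendix B.

| Lifetime | Index $\kappa$ |
|---|---|
| Deterministic | $1$ |
| Uniform on $(0,1)$ | $1-1/e$ |
| Exponential | $1/2$ |
| Weibull, $S(t)=e^{-t^\beta}$, $0<\beta\le1$ | the root of $c+c^\beta=1$ |
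| Any Weibull or lognormal | positive |
| Regularly varying tail, of any exponent | $0$ |

Our second result shows that large markets of identical items are the worst case, up to a universal constant. For $r\in\mathbb N$ define
$$K_r(T)=\mathbb E\left[\frac1{S((T/r)-)}\right],\qquad\text{where } S(t-)=\mathbb P(T\ge t).$$

**Theorem 1.2.** *Consider any number of items with independent lifetimes, any arrival rate, and submodular buyers. For every $r\in\mathbb N$ there is an algorithm with competitive ratio*
$$\frac{1-1/e}{r+\max_iK_r(T_i)}.$$
*For a suitable $r$, this is at least $\frac17\min_i\kappa(T_i)$.*

For a class $\mathcal C$ of lifetime distributions, let $\kappa(\mathcal C)=\inf_{T\in\mathcal C}\kappa(T)$. Let $\rho(\mathcal C)$ be the infimum of the optimal ratio over all $m$, all $n$ and all choices of lifetimes from $\mathcal C$.

**Corollary 1.1.** *The following hold both in the basic model and with submodular buyers.*

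1. *Every class satisfies $\kappa(\mathcal C)/7\le\rho(\mathcal C)\le\kappa(\mathcal C)$.*
2. *A single distribution has $\rho(\{T\})>0$ if and only if $K_r(T)<\infty$ for some $r$.*
3. *Arbitrary horizons bounded by $h$ admit an $O(\log h/\log\log h)$-approximation, for any number of items.*

The last bound matches the lower bound of [3].

We next locate the point of (1.1) at which constant ratios stop. A lifetime is NBU if $S(t+t')\le S(t)S(t')$ for all $t,t'\ge0$. It is NBUE if it has finite mean and $\int_t^\infty S\le S(t)\,\mathbb ET$ for all $t\ge0$. Both definitions include their discrete versions.

A horizon $H$ of mean $\mu$ is HNBUE if $\sum_{k=0}^{h-1}1/\mathbb E(H-k\mid H>k)\ge h/\mu$ for every $h\in\mathbb N$ with $\mathbb P(H\ge h)>0$. It is in $\mathcal G$ [13] if $\mathbb Ex^H\le\mathbb Ex^G$ for all $x\in(0,1)$, where $G$ is geometric on $\mathbb N$ with mean $\mu$.

**Theorem 1.3.**

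1. *For any number of items, and even with submodular buyers, there is a $6.33$-approximation on the NBU class and a $12$-approximation on the NBUE class.*
2. *On the HNBUE class, no positive ratio holds for all numbers of items.*
3. *On the $\mathcal G$ class, the worst-case optimal ratio with $m$ items is $\Theta(\log\log m/\log m)$. The hard horizons are identically distributed, with coefficient of variation at most $1/5$.*

Thus the single-item guarantees of [8] for the $\mathcal G$ class and for low variance cannot be extended to many items with only a constant loss.

Our last result is sharp without requiring many items. For $0<\beta\le1$, let $\mathrm{DHR}_\beta$ consist of the lifetimes with $S(t)=\exp(-\int_0^t\lambda)$, where $\lambda(t)$ is decreasing and $t^{1-\beta}\lambda(t)$ is increasing. It contains the Weibull distributions of shape in $[\beta,1]$, at every scale. Let $c_\beta\in(0,1)$ solve $c+c^\beta=1$.

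**Theorem 1.4.** *For any number of items with lifetimes in $\mathrm{DHR}_\beta$ and any arrival rate, there is an algorithm with $\mathrm{ALG}\ge c_\beta(\mathrm{OPT}-\mathbb EX)$. For every fixed collection of such items, its competitive ratio is at least $c_\beta-o(1)$ as $n\to\infty$. No larger constant has the latter property.*

### 1.4 Our techniques

**Two prices for one sale.** In a large market the prophet sells at rate $mf(t)$, where $f$ is the density of $\hat T$, and spends one item per sale. The gambler must set aside $1/S(t)$ items at the start for each sale at time $t$.

**Time compression.** Running the prophet's schedule $1/c$ times faster earns a fraction $c$ of its reward, for every value distribution. It requires $mc\,\mathbb E[1/S(c\hat T)]$ items. An explicit value distribution shows that nothing does better in the worst case. A finite cost also forces the compressed schedule to end while many items remain, which makes the guarantee uniform over value distributions.

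**Borrowed tools.** Balancing sales against departures, and speeding up time by a constant factor, both appear in [3]. Lemma 2.2 uses the reformulation of random horizons by discounting [8, 15]. Theorem 1.2 combines time compression with Alaei's attenuation [2] and the correlation gap [1, 6]. The instance of Section 5.2 follows the multi-scale pattern of the lower bounds in [3, 9].

### 1.5 Related work

Allocation problems in which all resources share one uncertain horizon are studied in [4, 5]. There the question of which item will last longest does not arise. The stationary prophet inequality [11] has replenished supply and exponential lifetimes. Discounted prophet inequalities [12] resemble RH on the gambler's side but use a different benchmark. Integral conditions similar to $K_r(T)<\infty$ occur in Lorentz's comparison of Lorentz and Orlicz spaces [14], although we use no result from that theory.

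### 1.6 Organisation of the paper

Section 2 collects basic facts. Sections 3, 4, 5 and 6 prove Theorems 1.1, 1.2, 1.3 and 1.4, respectively. The Supplementary materials contain the proofs of the auxiliary lemmas.

## 2 Preliminaries

### 2.1 Notation

Monotonicity is always meant in the weak sense. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and set $0/0=0\cdot\infty=0$ and $a/0=\infty$ for $a>0$. For an item or type $i$, let $s_i(k)=\mathbb P(H_i\ge k)=S_i((k-1)/n)$. Let $N(t)=|\{i:T_i>t\}|$.

### 2.2 The convex minorant

Put $\Phi(w)=\inf_{t\ge0}(wt+S(t))$, so that $\hat S(t)=\sup_{w\ge0}(\Phi(w)-wt)$. The line through $(0,S(t-))$ and $(t,0)$ lies below $S$. Therefore
$$\hat S(\theta t)\ge(1-\theta)S(t-)\qquad(t>0,\ 0\le\theta\le1).\tag{2.1}$$
In particular $\hat S(0+)=1$. Since $\hat S$ is convex and $0\le\hat S\le S$, it is the survival function of a lifetime with a decreasing density $f$. We take $f$ right-continuous, allowing $f(0)=\infty$. From $\Phi(w)-wt\le\hat S(t)\le S(t)$ we obtain
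$$\Phi(w)=\inf_{t\ge0}\big(wt+\hat S(t)\big)=\int_0^\infty w\wedge f(t)\,dt.\tag{2.2}$$
We set $\Phi(\infty)=1$.

### 2.3 The prophet

Breaking ties at random, we may regard $X_k$ as a decreasing function of a uniform variable $U_k\in(0,1)$ that the gambler observes. Buyer $k$ is *$u$-good* if $U_k\le u$. Let $\mathsf P(u)$ be the expected size of a maximum matching between the items and the $u$-good buyers.

**Lemma 2.1.** *We have $\mathrm{OPT}=\int_0^\infty\mathsf P(\mathbb P(X>x))\,dx$, and*
$$\mathsf P(u)=\mathbb E\min_{k\ge0}\Big(|\{l\le k:U_l\le u\}|+|\{i:H_i>k\}|\Big).$$

*Proof.* The sets of buyers that can be served form a transversal matroid. The greedy optimum therefore serves, for every $x$ simultaneously, as many buyers of value above $x$ as possible. This gives the first identity.

Each expression in the minimum is the size of a vertex cover. Conversely, take any cover, and let $k+1$ be the first good buyer outside it. The cover contains the earlier good buyers and all items with $H_i>k$. König's theorem completes the proof. ∎

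Consider an algorithm that sees the values only through the $U_k$, and let $\mathsf A(u)$ be the expected number of $u$-good buyers it serves. Then $\mathrm{ALG}=\int_0^\infty\mathsf A(\mathbb P(X>x))\,dx$. To prove a ratio of $c$, it suffices to show that $\mathsf A(u)\ge c\,\mathsf P(u)$ for all $u\in(0,1]$.

### 2.4 The gambler

**Lemma 2.2.** *For every algorithm and all $z_1,\dots,z_m>0$,*
$$\mathrm{ALG}\le\sum_{i=1}^mz_i+\sum_{k\ge1}\mathbb E\Big(X-\min_i\frac{z_i}{s_i(k)}\Big)^+.$$

*Proof.* Let $g_{i,k}$ be the probability that item $i$ goes to buyer $k$. On $\{H_i\ge k\}$, the first $k$ steps coincide with those of a run in which item $i$ never perishes. That run is independent of $H_i$, so it sells $i$ at step $k$ with probability $g_{i,k}/s_i(k)$ whenever $s_i(k)>0$. Hence $\sum_kg_{i,k}/s_i(k)\le1$.

Split the value of a sale of $i$ to $k$ into $z_i/s_i(k)$ and $X_k-z_i/s_i(k)$. The first parts total at most $\sum_iz_i$ in expectation. Each buyer contributes at most one second part. ∎

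## 3 The exact ratio in large markets

Throughout this section, $S$ is the average survival function of the $d$ types, and $\hat T$, $f$ and $\Phi$ are derived from it.

### 3.1 The hard instance

We use a law of large numbers for the prophet, proved in Appendix A.

**Lemma 3.1.** *If $m\to\infty$ and $n/m\to\infty$, then $\liminf\mathsf P(1\wedge mw/n)/m\ge\Phi(w)$ for every $w\in[0,\infty]$.*

**Proposition 3.1.** *In the same limit, $\limsup\rho_{m,n}(\mathbf T)\le\kappa(\mathbf T)$.*

*Proof.* We may assume $\kappa(\mathbf T)<1$. Fix $c\in(\kappa(\mathbf T),1]$ and a weight vector $z$ with $\mathbb E\,p_z(c\hat T)>1/c$. The function $p_z$ increases to infinity, so
$$t(x)=\inf\{t\ge0:p_z(ct)>x\}$$
is finite and increasing. As $\hat T$ has no atoms, $\mathbb P(p_z(c\hat T)>x)=\hat S(t(x))$. We can therefore fix $M<\infty$ with
$$\int_0^M\hat S(t(x))\,dx\ge\frac1c.$$
The function $w(x)=f(t(x))$ is decreasing. Choose $X\in[0,M]$ with
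$$\mathbb P(X>x)=1\wedge\frac{m\,w(x)}n\qquad\text{for almost every }x\in(0,M).$$
Put $W=\int_0^Mt(x)w(x)\,dx$. This is finite because $tf(t)\le1$.

At most $cn\,t(x)+1$ buyers $k$ satisfy $p_z((k-1)/n)\le x$. Applying Lemma 2.2 with each item given the weight of its type,
$$\mathrm{ALG}\le m+\int_0^M\mathbb P(X>x)\big(cn\,t(x)+1\big)\,dx\le m(1+cW)+M.$$
By (2.2), $\Phi(w(x))=t(x)w(x)+\hat S(t(x))$. Lemmas 2.1 and 3.1 and Fatou's lemma now give
$$\liminf\frac{\mathrm{OPT}}m\ge\int_0^M\Phi(w(x))\,dx\ge W+\frac1c.$$
The limiting ratio is at most $(1+cW)/(W+1/c)=c$. ∎

### 3.2 The compressed schedule

We need three more lemmas, also proved in Appendix A. The first divides the compressed schedule among the types.

**Lemma 3.2.** *Let $0<c<\kappa(\mathbf T)$. There are $\delta,\eta\in(0,1)$ and measurable functions $\alpha_1,\dots,\alpha_d\ge0$ summing to $1$, such that $\alpha_j(t)=0$ whenever $S_j(t)<\delta S(t)$, and*
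$$\int_0^\infty\frac{\alpha_j(t)f(t/c)}{S_j(t)}\,dt\le\frac{1-2\eta}d\qquad\text{for every }j.$$

The second says that this schedule can stop while many items are still alive.

**Lemma 3.3.** *Let $0<c<\kappa(\mathbf T)$, $\varepsilon\in(0,1)$ and $t_m=\inf\{t:mS(t)\le\varepsilon\}$. Then $mS(ct_m)\to\infty$. For all large $m$, the longest of the $m$ lifetimes has mean at most $(1+2\varepsilon/c)t_m$.*

The third says that an affordable schedule of this kind rarely runs out of stock.

**Lemma 3.4.** *Suppose that $b$ items have iid horizons with $s(k)=\mathbb P(H\ge k)$. At each step $k\le L$, independently with probability $q_k$, an item is requested and is sold if one is in stock. If $\sum_{k\le L}q_k/s(k)\le(1-\eta)b$, then the stock is empty at the start of step $L$ with probability at most $2/(\eta^2b\,s(L))$.*

*Proof of Theorem 1.1.* By Proposition 3.1, only the algorithm remains. Fix $0<c<\kappa(\mathbf T)$ and $\varepsilon\in(0,1)$, and take $\alpha_j,\delta,\eta,t_m$ from the lemmas.

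**Step 1: the schedule.** Let $L=\lceil cnt_m\rceil$, which tends to infinity with $n$. For $k\le L$ put
$$I_k=\Big[\frac{k-1}n,\frac kn\Big)\cap[0,ct_m],\qquad q^0_k=1\wedge\int_{I_k}mf(t/c)\,dt.$$
Let $u_0$ be the largest number in $[0,1]$ with $\sum_{k\le L}(u_0-q_k^0)^+\le2$, and set $q_k=q_k^0\vee u_0$.

We write $q_k=\sum_jq_{j,k}$ as follows. Divide $q_k^0$ among the types in proportion to $\int_{I_k}\alpha_j(t)f(t/c)\,dt$. Assign the remainder $q_k-q_k^0$ to a type maximising $s_j(k)$.

At step $k\le L$, the algorithm draws type $j$ with probability $q_{j,k}/q_k$. It sells an item of that type if one is in stock and $U_k\le q_k$.

**Step 2: the stock suffices.** For $t\in I_k$ we have $s_j(k)\ge S_j(t)$, and also $\max_js_j(k)\ge S(ct_m)$. By Lemmas 3.2 and 3.3, for large $m$,
$$\sum_{k\le L}\frac{q_{j,k}}{s_j(k)}\le(1-2\eta)\frac md+\frac2{S(ct_m)}\le(1-\eta)\frac md.$$
Moreover, $q_{j,k}>0$ implies $s_j(k)\ge\delta S(ct_m)$. Apply Lemma 3.4 to each type, up to the last step at which it may be drawn. At every step, the drawn type is out of stock with probability at most $2d/(\eta^2\delta\,mS(ct_m))=o(1)$. This event is independent of $U_k$. Hence, uniformly in $u$,
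$$\mathsf A(u)\ge(1-o(1))\sum_{k\le L}u\wedge q_k.\tag{3.1}$$

**Step 3: comparison with the prophet.** Taking $k=\lceil nt\rceil$ in Lemma 2.1 and minimising over $t$ gives $\mathsf P(u)\le m\Phi(un/m)+1$. By (2.2) and $m\hat S(t_m)\le1$,
$$\sum_{k\le L}u\wedge q_k^0\ \ge\int_0^{ct_m}(un)\wedge\big(mf(t/c)\big)\,dt\ \ge\ cm\,\Phi(un/m)-1\ \ge\ c\,\mathsf P(u)-2.$$

If $u>u_0$, then $u_0<1$, and replacing $q^0_k$ by $q_k$ increases the left-hand side by exactly $2$. Thus $\sum_ku\wedge q_k\ge c\,\mathsf P(u)$.

If $u\le u_0$, then $\sum_ku\wedge q_k=uL$. In this case Lemma 3.3 gives, for large $m$ and $n$,
$$c\,\mathsf P(u)\le cu\,\mathbb E\max_iH_i\le(1+3\varepsilon/c)\,uL.$$

By (3.1), the ratio is at least $(1-o(1))\,c/(1+3\varepsilon/c)$. Let $\varepsilon\downarrow0$ and then $c\uparrow\kappa(\mathbf T)$. ∎

## 4 Markets of every size

The next lemma, proved in Appendix B, relates $K_r$ to the index.

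**Lemma 4.1.** *Let $T$ be a lifetime.*

1. *For every $r\in\mathbb N$, $\kappa(T)\ge1/(r\vee K_r(T))$.*
2. *If $\kappa(T)\ge\kappa_0>0$ and $r=\lfloor2/\kappa_0\rfloor+1$, then $r+K_r(T)\le4/\kappa_0$.*
3. *For $r\ge2$, each event $\{a<T\le ra\}$ contributes at most $1$ to $K_r(T)$. If $T\le b$ and $0<a\le b$, then $K_r(T)\le1/\mathbb P(T\ge a)+\lceil\log_r(b/a)\rceil$.*

We also use the correlation gap [1, 6]. Let $v$ be monotone submodular with $v(\emptyset)=0$, and let $B$ be a random set. If $D$ contains each $i$ independently with probability $\mathbb P(i\in B)$, then
$$\mathbb Ev(D)\ge(1-1/e)\,\mathbb Ev(B).\tag{4.1}$$

*Proof of Theorem 1.2.* Assume $K=\max_iK_r(T_i)<\infty$, and put $\gamma=r/(r+K)$. Let $B_l$ be the bundle that the prophet gives to buyer $l$, and define
$$x_{i,l}(v)=\mathbb P(i\in B_l\mid v_l=v).$$
Since $H_i$ is independent of $v_l$, we have $x_{i,l}(v)\le s_i(l)$.

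**Step 1: the algorithm.** The algorithm keeps a list $R_k$ of items, starting with $R_1=[m]$. Perished items are not removed from the list. Write $a_{i,k}=\mathbb P(i\in R_k)$. At step $k$ it does the following, using independent coins.

- Draw $l$ uniformly from $\{(k-1)r+1,\dots,kr\}$.
- Put each item $i$ in a set $C_k$ with probability $x_{i,l}(v_k)/s_i(k)$. This is at most $1$ because $l\ge k$.
- Put each $i\in R_k$ in a set $O_k$ with probability $\gamma/a_{i,k}$.
- Give the buyer the surviving items of $C_k\cap O_k$, and set $R_{k+1}=R_k\setminus(C_k\cap O_k)$.

**Step 2: it is well defined.** The prophet allocates item $i$ at most once, to a buyer $l\le H_i$. Therefore
$$\sum_k\mathbb P(i\in C_k)=\frac1r\sum_l\frac{\mathbb P(i\in B_l)}{s_i(\lceil l/r\rceil)}\le\frac1r\,\mathbb E\frac1{s_i(\lceil H_i/r\rceil)}\le\frac Kr.$$
The last inequality holds because $\lceil H_i/r\rceil=\lceil nT_i/r\rceil$ and $s_i(\lceil nt\rceil)\ge S_i(t-)$. By induction on $k$,
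$$a_{i,k}=1-\gamma\sum_{k'<k}\mathbb P(i\in C_{k'})\ge1-\gamma K/r=\gamma,$$
and so $\mathbb P(i\in O_k)=\gamma$.

**Step 3: its reward.** Let $D_k=\{i\in C_k:H_i\ge k\}$. Given $(v_k,l)$, this set contains each $i$ independently with probability $x_{i,l}(v_k)$. By (4.1),
$$\mathbb Ev_k(D_k)\ge\frac{1-1/e}r\sum_{l=(k-1)r+1}^{kr}\mathbb Ev_l(B_l).$$
Write $v_k(D_k)$ as the sum of the successive marginal values of its elements. By submodularity, $v_k(D_k\cap O_k)$ is at least the sum of those marginals whose elements lie in $O_k$. The set $O_k$ is independent of $(v_k,D_k)$, because the list ignores the lifetimes. Hence $\mathbb Ev_k(D_k\cap O_k)\ge\gamma\,\mathbb Ev_k(D_k)$.

Summing over $k$ gives the ratio $(1-1/e)/(r+K)$. The final claim follows from Lemma 4.1(2) with $\kappa_0=\min_i\kappa(T_i)$, since $(1-1/e)/4>1/7$. ∎

*Proof of Corollary 1.1.* The basic model is the case $v_k(B)=X_k\mathbf 1_{\{B\ne\emptyset\}}$ of submodular buyers. So the first claim follows from Theorems 1.1 and 1.2. The second follows from the first and Lemma 4.1(1,2). For the third, regard the horizons as lifetimes with $n=1$. Lemma 4.1(3) with $a=1$ gives $K_r\le2+\log_rh$, and we take $r=1+\lceil\sqrt{\log h}\rceil$. ∎

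## 5 The reliability classes

### 5.1 The NBU and NBUE classes

*Proof of Theorem 1.3(1).* We use Theorem 1.2 with $r=2$. If $T$ is NBU, then $S((t/2)-)\ge S(t-)^{1/2}$. The variable $S(T-)$ stochastically dominates a uniform variable. Hence $K_2(T)\le\int_0^1y^{-1/2}dy=2$, and the approximation factor is at most $4e/(e-1)<6.33$.

Now let $T$ be NBUE, scaled to have mean $1$. Put $V(t)=\int_t^\infty S$, so that $1-t\le V(t)\le S(t)$. Since $V'=-S\le-V$ almost everywhere, $e^tV(t)$ is decreasing.

As $S(1/2)\ge1/2$, the event $\{T\le1\}$ contributes at most $2$ to $K_2(T)$. By Lemma 4.1(3), so does $\{1<T\le4\}$. For an integer $j\ge4$,
$$S(j)\le V(j-1)\le e^{-(j-3)/2}\,V\Big(\frac{j+1}2\Big)\le e^{-(j-3)/2}\,S\Big(\frac{j+1}2\Big),$$
so $\{j<T\le j+1\}$ contributes at most $e^{-(j-3)/2}$. In total $K_2(T)\le4+1/(\sqrt e-1)<5.55$, and $7.55\,e/(e-1)<12$. ∎

### 5.2 The hard instance

Fix an integer $J\ge2$, a number $p\in(0,1)$ and an integer $m\ge32\cdot2^J/p$. Let $h_j=mJ^j$ and $\pi_j=p2^{-j}$. The $m$ horizons are copies of a variable $H$ supported on $\{h_0,\dots,h_J\}$, with
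$$\mathbb P(H\ge h_j)=\pi_j\qquad(1\le j\le J).$$
For $1\le j\le J$, let $X=1/\pi_j$ with probability $\pi_jJ^{-j}$. Otherwise let $X=0$.

**Proposition 5.1.** *On this instance, every algorithm has $\mathrm{ALG}\le(16/J)\,\mathrm{OPT}$.*

*Proof.* Apply Lemma 2.2 with all $z_i=1$. The value $1/\pi_j$ exceeds $1/\mathbb P(H\ge k)$ only when $k\le h_{j-1}$. Therefore
$$\mathrm{ALG}\le m+\sum_{j=1}^Jh_{j-1}J^{-j}=2m.$$

The prophet can match the items of horizon $h_j$ with those of the first $h_j$ buyers who have value $1/\pi_j$. Both counts are binomial, with mean at least $m\pi_j/2\ge16$. By Chebyshev's inequality, each is at least $m\pi_j/4$ with probability at least $3/4$. Thus each $j$ contributes at least $m/8$, and $\mathrm{OPT}\ge Jm/8$. ∎

*Proof of Theorem 1.3(2).* Fix $J$. We show that $H$ is HNBUE when $p$ is small enough, which also forces $m$ to be large. Its mean satisfies $m\le\mu\le m+pmJ^J$.

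For $k<m$ we have $\mathbb E(H-k\mid H>k)=\mu-k$, so the defining inequality holds for $h\le m$. For $m<h\le mJ^J$, its left-hand side is at least
$$\sum_{k=0}^{m-1}\frac1{\mu-k}\ge\log\frac{\mu+1}{\mu-m+1}\ge-\log\Big(pJ^J+\frac1m\Big).$$
For small $p$, this exceeds $J^J\ge h/\mu$. Since $J$ is arbitrary, Proposition 5.1 proves the claim. ∎

### 5.3 The optimal rate on the $\mathcal G$ class

The following criterion is proved in Appendix C.

**Lemma 5.1.** *If $H\ge a$ for an integer $a\ge2$, and $\mathbb E(H-a)^2\le a^2/25$, then $H\in\mathcal G$.*

*Proof of Theorem 1.3(3).* For hardness, take $p=J^{-2J}/25$ in Section 5.2. Then $\mathbb E(H-m)^2\le m^2/25$, so $H\in\mathcal G$ and its coefficient of variation is at most $1/5$. The construction requires only $m\ge800(2J^2)^J$, which permits $J=\Theta(\log m/\log\log m)$.

For the algorithm, let $H_i\in\mathcal G$ have mean $\mu_i$. Comparison with the geometric generating function gives two facts. First,
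$$\mathsf P(u)\ge1-\mathbb E(1-u)^{H_i}\ge\frac{\mu_iu}{1+(\mu_i-1)u}\ge\frac{1\wedge\mu_iu}2.\tag{5.1}$$
Second, $\mathbb EH_i^2\le2\mu_i^2$. Indeed, as $u\downarrow0$, the nonnegative quantity $((1-u)^{H_i}-1+uH_i)/u^2$ tends to $\binom{H_i}2$. Its expectation is at most the geometric counterpart, which tends to $\mu_i(\mu_i-1)$, and Fatou's lemma applies.

Discard item $i$ after step $L_i=\lceil4m\mu_i\rceil$. A $u$-good buyer arrives in $(L_i,H_i]$ with probability at most
$$\mathbb P(H_i>L_i)\wedge u\,\mathbb E(H_i-L_i)^+\le\frac{2\mu_i^2}{L_i^2}\wedge\frac{2u\mu_i^2}{4L_i}\le\frac{1\wedge\mu_iu}{8m}.$$
Summing over $i$ and using (5.1), we see that the truncation costs the prophet at most a quarter of $\mathsf P(u)$, and hence of $\mathrm{OPT}$.

By the Paley–Zygmund inequality, $\mathbb P(H_i\ge\mu_i/2)\ge1/8$. Lemma 4.1(3) then gives $K_r(H_i\wedge L_i)\le9+\log_r(10m)$. Apply Theorem 1.2 to the truncated horizons, with $r=1+\lceil\sqrt{\log m}\rceil$. ∎

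## 6 A tight ratio for decreasing hazard rates

*Proof of Theorem 1.4.* The class $\mathrm{DHR}_\beta$ is invariant under scaling, so in Steps 1–3 we may take $n=1$. Write $c=c_\beta$.

**Step 1: the algorithm.** Define
$$y_{i,k}=\frac{S_i(k/c)}{S_i((k-1)/c)},\qquad q_{i,k}=c(1-y_{i,k}),\qquad Q_k(I)=\sum_{i\in I}q_{i,k}.$$
Let $I_k$ be the stock when buyer $k$ arrives. The algorithm sells if $U_k\le Q_k(I_k)$, choosing item $i\in I_k$ with probability proportional to $q_{i,k}$. Thus item $i$ is sold with conditional probability at most $q_{i,k}$, and
$$\mathsf A(u)=\sum_k\mathbb E[u\wedge Q_k(I_k)].$$

An unsold item survives to the next step with probability $\theta_{i,k}=S_i(k)/S_i(k-1)$. By assumption, $c\lambda_i(ct)\le c^\beta\lambda_i(t)=(1-c)\lambda_i(t)$. Integrating gives $\theta_{i,k}\ge y_{i,k}^{1-c}$. Since $1-c+cy\ge y^c$,
$$(1-q_{i,k})\,\theta_{i,k}\ge y_{i,k}.\tag{6.1}$$

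**Step 2: comparison with a faster clock.** Let $F_k=\{i:T_i>(k-1)/c\}$. We claim that every monotone submodular $\phi$ satisfies
$$\mathbb E\phi(I_k)\ge\mathbb E\phi(F_k).\tag{6.2}$$
This is clear for $k=1$. For a vector $y$, let $\phi^y(I)$ be the expectation of $\phi$ on the set that keeps each $i\in I$ independently with probability $y_i$. The function $\phi^y$ is again monotone submodular, and it increases with $y$.

Omit the subscript $k$ from $y,q,\theta$, and put $\psi=\phi^\theta$. For $D\subseteq I$, submodularity gives
$$\psi(I\setminus D)\le\psi(I)-\sum_{i\in D}\big(\psi(I)-\psi(I\setminus\{i\})\big).$$
Take $D$ to contain each $i\in I$ independently with probability $q_i$. As the algorithm sells at most one item,
$$\mathbb E[\phi(I_{k+1})\mid I_k=I]\ge\psi(I)-\sum_{i\in I}q_i\big(\psi(I)-\psi(I\setminus\{i\})\big)\ge\mathbb E\psi(I\setminus D)\ge\phi^y(I),$$
where the last step uses (6.1). By induction, $\mathbb E\phi(I_{k+1})\ge\mathbb E\phi^y(F_k)=\mathbb E\phi(F_{k+1})$. This proves (6.2).

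**Step 3: comparison with the prophet.** The function $I\mapsto u\wedge Q_k(I)$ is monotone submodular. Hence $\mathsf A(u)\ge\mathbb E\sum_ku\wedge Q_k(F_k)$.

Because the hazard rates decrease, $Q_k(F_k)$ decreases in $k$, and it is eventually zero. Let $\sigma$ be the first $k$ with $Q_k(F_k)\le u$, and put $\tau=(\sigma-1)/c$. The event $\{\sigma\le k\}$ is determined by $F_k$, and $Q_k(F_k)=c\,\mathbb E(|F_k|-|F_{k+1}|\mid F_k)$. Therefore
$$\mathsf A(u)\ge\mathbb E\big[u(\sigma-1)+c|F_\sigma|\big]=c\,\mathbb E[u\tau+N(\tau)].$$
The time $\tau$ depends only on the lifetimes. Taking $k=\lceil\tau\rceil$ in Lemma 2.1 gives $\mathsf P(u)\le\mathbb E[u\tau+N(\tau)]+u$. Thus
$$\mathsf A(u)\ge c\,(\mathsf P(u)-u),\tag{6.3}$$
and integration yields $\mathrm{ALG}\ge c(\mathrm{OPT}-\mathbb EX)$.

**Step 4: growing arrival rate.** Fix the lifetimes, let $n\to\infty$, and put $u_n=n^{-1/2}$. For $u\le u_n$, concavity gives
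$$\mathsf P(u)\ge\mathbb E[1-(1-u)^{H_1}]\ge\frac u{u_n}\,\mathbb E[1-(1-u_n)^{H_1}]=(1-o(1))\frac u{u_n}.$$
So (6.3) gives $\mathsf A(u)\ge(c-o(1))\mathsf P(u)$ uniformly in this range. Also $\mathsf P(u_n)\to m$. Hence, for $u\ge u_n$,
$$\mathsf A(u)\ge\mathsf A(u_n)\ge(c-o(1))m\ge(c-o(1))\mathsf P(u).$$

Finally, the Weibull distribution of shape $\beta$ lies in $\mathrm{DHR}_\beta$ and has index $c_\beta$. By Theorem 1.1, no larger constant holds for every number of items. ∎

## 7 Conclusion

In a large market, the optimal ratio is the largest factor $c$ for which the gambler can afford the prophet's schedule compressed to a fraction $c$ of its duration. Up to a factor of $7$, the same number gives the worst case over all market sizes, over mixtures of lifetimes from a class, and over submodular buyers. It is sensitive to the far tail of the lifetime, because a large inventory contains items from that tail. This is why the conditions on variances and generating functions that suffice for one item fail for many.

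We leave open the best constant in Corollary 1.1, the exact ratio on the NBUE class, and whether Theorem 1.2 extends to fractionally subadditive buyers.

# Supplementary materials

## A Proofs omitted from Section 3

*Proof of Lemma 3.1.* The case $w=0$ is trivial, and $w=\infty$ follows from the finite case by monotonicity. Let $0<w<\infty$, and let $Z(t)$ count the $(mw/n)$-good buyers among the first $\lceil nt\rceil$. For each fixed $t$, Chebyshev's inequality gives $Z(t)/m\to wt$ and $N(t)/m\to S(t)$ in probability.

By Lemma 2.1, $\mathsf P(mw/n)\ge\mathbb E\inf_t(Z(t)+N(t))$. Fix $\Delta>0$. On $[j\Delta,(j+1)\Delta]$ the sum $Z(t)+N(t)$ is at least $Z(j\Delta)+N((j+1)\Delta)$. On $[1/w,\infty)$ it is at least $Z(1/w)$. Finitely many such intervals cover $[0,\infty)$. After division by $m$, each of these lower bounds converges in probability to a number at least $\Phi(w)-w\Delta$. Take expectations and let $\Delta\downarrow0$. ∎

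For the next two proofs, fix $c<c'<\kappa(\mathbf T)$. Since $1/S\le d\,p_{(1,\dots,1)}$,
$$\mathbb E[1/S(c'\hat T)]\le d/c'<\infty.\tag{A.1}$$

*Proof of Lemma 3.2.* Choose $\xi,\eta>0$ with $(1+\xi)c/c'<1-2\eta$, and let $\delta=\xi/(d+\xi)$. Call $\alpha$ *admissible* if it meets all the requirements except possibly the integral bounds. Let $C(\alpha)$ be its vector of integrals. By (A.1) these vectors are finite, and they form a convex subset of $\mathbb R^d$.

Suppose this subset misses the open convex set $\{C:C_j<(1-2\eta)/d\text{ for all }j\}$. A separating hyperplane then gives $z\ge0$, with entries of mean $1$, such that $\sum_jz_jC_j(\alpha)\ge1-2\eta$ for every admissible $\alpha$.

Let $\alpha(t)$ put all its weight on the first $j$ minimising $(z_j+\xi)/S_j(t)$. Comparison with a type whose survival function at $t$ is at least $S(t)$ shows that $\xi/S_j(t)\le(d+\xi)/S(t)$. So $\alpha$ is admissible. With the weight vector $z'_j=(z_j+\xi)/(1+\xi)$,
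$$\sum_jz_jC_j(\alpha)\le(1+\xi)\,c\,\mathbb E\,p_{z'}(c\hat T)\le(1+\xi)\frac c{c'}<1-2\eta.$$
This is a contradiction. ∎

*Proof of Lemma 3.3.* The sequence $t_m$ increases to $b=\sup\{t:S(t)>0\}$, and $mS(t_m)\le\varepsilon\le mS(t_m-)$. If $b<\infty$, both claims follow because $S(cb)>0$ and all lifetimes are at most $b$.

Suppose $b=\infty$, and let $\theta=c/c'$. By (2.1) and (A.1), as $t\to\infty$,
$$(1-\theta)\frac{S(t-)}{S(ct)}\le\frac{\hat S(\theta t)}{S(c'\theta t)}\le\mathbb E\left[\frac{\mathbf 1_{\{\hat T>\theta t\}}}{S(c'\hat T)}\right]\longrightarrow0.\tag{A.2}$$
Thus $mS(ct_m)\ge\varepsilon S(ct_m)/S(t_m-)\to\infty$.

For large $m$, (A.2) also gives $S(t/c)\le(c/2)S(t)$ for all $t\ge t_m$. Splitting the integral at the points $t_mc^{-l}$,
$$\mathbb E\max_iT_i\le t_m+m\int_{t_m}^\infty S\le t_m+\varepsilon\sum_{l\ge0}t_mc^{-l-1}(c/2)^l=(1+2\varepsilon/c)t_m.\qquad∎$$

*Proof of Lemma 3.4.* Assume $s(L)>0$, and let $Y_k$ be the number of items in stock at the start of step $k$. After the possible sale, each remaining item survives independently with probability $\theta_k=s(k+1)/s(k)$. Hence
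$$M_k=\frac{Y_k}{s(k)}+\sum_{l<k}\frac{q_l\mathbf 1_{\{Y_l>0\}}}{s(l)}$$
is a martingale with $M_1=b$. Separating the variance of the sale from that of the departures, and using $\mathbb EY_k\le b\,s(k)$,
$$\mathbb E(M_{k+1}-M_k)^2\le\frac{q_k}{s(k)^2}+\frac{b\,s(k)\theta_k(1-\theta_k)}{s(k+1)^2}=\frac{q_k}{s(k)^2}+b\Big(\frac1{s(k+1)}-\frac1{s(k)}\Big).$$
Summation gives $\operatorname{Var}M_L\le2b/s(L)$. If $Y_L=0$, then $M_L\le(1-\eta)b$. Chebyshev's inequality proves the claim. ∎

## B Proofs omitted from Section 4, and the examples

*Proof of Lemma 4.1.* (1) Let $c<1/(r\vee K_r(T))$. Since $\hat T$ is stochastically smaller than $T$, and $cT<T/r$, we have $c\,\mathbb E[1/S(c\hat T)]\le cK_r(T)\le1$.

(2) Let $\psi(t)=1/S(2t/r)$, an increasing function with $\psi\ge1$. For every $c\in[2/r,\kappa_0)$ we have $\mathbb E\psi(\hat T)\le\mathbb E[1/S(c\hat T)]\le1/c$. Hence $\mathbb E\psi(\hat T)\le1/\kappa_0$. By (2.1), $\mathbb P(T/2\ge t)\le2\,\mathbb P(\hat T>t)$. Integrating the tails of $\psi-1$,
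$$K_r(T)\le\mathbb E\psi(T/2)\le1+2\big(\mathbb E\psi(\hat T)-1\big)\le2/\kappa_0-1.$$
Now add $r\le2/\kappa_0+1$.

(3) On $\{a<T\le ra\}$ the integrand of $K_r(T)$ is at most $1/\mathbb P(T>a)$. On $\{T\le a\}$ it is at most $1/\mathbb P(T\ge a)$. Cover $(a,b]$ by $\lceil\log_r(b/a)\rceil$ intervals of the form $(r^ja,r^{j+1}a]$. ∎

**The examples of Section 1.3.**

- If $T$ is deterministic, then $S(c\hat T)=1$ almost surely, so $\kappa=1$.
- If $T$ is uniform on $(0,1)$, then $S$ is convex and $c\,\mathbb E[1/S(cT)]=-\log(1-c)$, so $\kappa=1-1/e$.
- If $S(t)=e^{-t^\beta}$, then $T^\beta$ is a standard exponential, so $\mathbb E[1/S(cT)]=1/(1-c^\beta)$. Thus $K_2<\infty$ for every $\beta>0$, and $\kappa>0$ by Lemma 4.1(1). For $\beta\le1$ the function $S$ is convex, and $\kappa$ solves $c=1-c^\beta$.
- If $T$ is lognormal, then $K_2(T)=\int\varphi(x)/\mathbb P(Z>x-a)\,dx$ for some $a>0$, where $Z$ is standard normal with density $\varphi$. The integrand is $O(xe^{-ax})$ as $x\to\infty$, so $K_2<\infty$.
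- If the tail is regularly varying, then $S(t)/S(ct)$ has a positive limit for every $c\in(0,1)$. A positive index would contradict (A.2).

## C Proofs omitted from Section 5

*Proof of Lemma 5.1.* Let $\mu=\mathbb EH$. Substituting $x=1/(1+y)$ in the definition of $\mathcal G$, we must show that
$$\mathbb E(1+y)^{-H}\le\frac1{1+\mu y}\qquad(y>0).$$
The hypothesis gives $a\le\mu\le6a/5$ and $\operatorname{Var}H\le\mu^2/25$.

If $\mu y\ge1$, then $\binom a2y\ge a^2/(4\mu)\ge a/5\ge\mu-a$. Therefore $(1+y)^H\ge1+ay+\binom a2y^2\ge1+\mu y$.

Now let $w=\mu y<1$. Since $\mu\ge2$, we have $(1+y)^\mu\ge1+w+w^2/4$. The second derivative of $h\mapsto(1+y)^{-h}$ is at most $y^2$ on $[0,\infty)$. Taylor expansion at $\mu$ gives
$$\mathbb E(1+y)^{-H}\le\frac1{1+w+w^2/4}+\frac{w^2}{50}\le\frac1{1+w}-\frac{w^2}{18}+\frac{w^2}{50}\le\frac1{1+w}.\qquad∎$$
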